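# Guaranteed χ² Accuracy for Heavy Tail Distributions: the minimax risk in the Hall model

Claude

*Autonomous unpublished manuscript*

**Abstract** The tail of a Hall distribution is a sum of two power functions. We ask whether such a distribution, with all parameters unknown, can be estimated from $n$ observations with a guaranteed bound on the expected $\chi^2$ divergence (true density in the denominator). Every plug-in estimator has infinite maximal risk, but a truncated estimator does not. Let $K$ bound the ratio of the exponents. The minimax risk is of order $1/n$ for $K<2$. It is asymptotic to $2n^{-1}\log\log\log n$ for $2\le K<\infty$, and to $2n^{-1}\log\log n$ for $K=\infty$. For a fixed number $k$ of terms with nonnegative coefficients, the factor $2$ becomes $2(k-1)$. For three terms with coefficients of arbitrary sign, the minimax risk is infinite for every $n$ and every $K>1$.

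## 1 Introduction

A power tail with a power correction is the standard model for data that are only approximately Pareto. It goes back to Hall [9]. Most work on it concerns the tail index. The best rate for this index was found by Hall and Welsh [10], and Carpentier and Kim [2] showed that an unknown second order parameter costs a factor $\log\log n$ in the sample size.

Less is known about estimating the distribution itself. Grama and Spokoiny [8] studied the adaptive fitting of a Pareto law to the excesses. Politis, Vasiliev and Vorobeychikov [17] apply the truncated estimation method [18] to the tail index, aiming at guaranteed accuracy for a fixed sample size. They substitute the estimator into the model and give an almost sure rate for the $\chi^2$ divergence. Their fixed sample guarantee concerns the parameter only. This suggests a question: can the $\chi^2$ divergence itself be guaranteed to be small in the mean, and how small?

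The closest results concern finite mixtures, since a Hall law with positive coefficients is an exponential mixture on the logarithmic scale. General methods [1, 3, 13] bound the squared Hellinger distance by a power of $\log n$ divided by $n$. Local entropy bounds that remove the logarithm are known for location mixtures with bounded parameters [5, 6]. Such bounds do not control the $\chi^2$ divergence, which is larger and can be made infinite by an arbitrarily small misplaced mass. In testing, the likelihood ratio for homogeneity diverges when the parameters are unbounded [11], at the rate $\log\log n$ for gamma mixtures [15]. In exponential mixtures the Fisher information becomes infinite when the ratio of the rates reaches $2$ [14].

In this paper the minimax expected $\chi^2$ divergence is found for the Hall model and for Pareto mixtures with a fixed number of terms. There are three regimes. In the two nonregular ones we obtain the exact constant, and in the regular one only the order. The upper bounds also hold for the squared Hellinger distance, so for these models they improve on the logarithmic bounds above. We also show that no guarantee is possible once a third term of arbitrary sign is allowed. The estimators are theoretical constructions, and their computation is not discussed.

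## 2 Truncated distribution estimation

For probability densities $f$ and $g$ put

$$\chi^2(f,g)=\int\frac{g^2}{f}-1,\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$

Recall that $H^2\le\|f-g\|_1\le2H$. An estimator $\hat f_n$ is a probability density that is jointly measurable in its argument and in $n$ i.i.d. observations. The problem is to evaluate

$$\mathcal R_n(\mathscr F)=\inf_{\hat f_n}\sup_{f\in\mathscr F}E_f\,\chi^2(f,\hat f_n).$$

The divergence is unchanged by taking logarithms of the data. In the general construction we therefore use observations $Y_i>0$ whose density satisfies the following condition.

**Assumption (A).** The density $f$ is a sum of at most $k$ functions $h_i(y)=u_i(y)e^{-\nu_iy}$, where $\nu_i>0$ and $u_i$ is positive, concave and nondecreasing on $(0,\infty)$.

Under (A) the function $f(y)/y$ is nonincreasing. If $h=ue^{-\nu y}$ is one such term with integral one, then $\nu\le u(1/\nu)\le e\nu$, by Jensen's inequality and monotonicity. Hence

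$$\nu\min(1,\nu y)e^{-\nu y}\le h(y)\le e\nu\max(1,\nu y)e^{-\nu y}. \tag{1}$$

Fix $\delta\in(0,1/4]$. The letters $c,C$ denote positive constants that depend only on $k$, $\delta$ and the number $K$ introduced below. The constants $C_0,C_1$ are absolute.

We begin with a crude estimator, to be kept in reserve.

**Lemma 1** *There is an estimator $f^*$, based on $k+2$ observations, such that $E\chi^2(f,f^*)\le C$ under (A).*

*Proof.* Take the pair of observations with the smallest value of $|\log(Y_i/Y_j)|$, and let $Y^*$ be its smaller member. Let $f^*$ be uniform on $(Y^*/2,Y^*)$. On this interval $f\ge f(Y^*)/2$, so $\chi^2(f,f^*)\le4/(Y^*f(Y^*))$.

Put $\xi=\min_{2\le i<j}|\log(Y_i/Y_j)|$. If $Y^*=Y_1$, then $Y_1\in[e^{-\xi}Y_j,Y_j]$ for some $j\ge2$. Integrating first over $Y_1$ gives

$$E\,\frac{\mathbf 1\{Y^*=Y_1\}}{Y_1f(Y_1)}\le(k+1)E\xi .$$

Regard $f$ as a mixture and condition on the component labels. Two of $Y_2,\dots,Y_{k+2}$ have the same label, so $E\xi\le C$ by (1). Symmetry completes the proof. ∎

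Next we construct a level at which a density estimator can be cut. Given $m$ observations, let $N(y,b)$ be the number of them in $(y,y+b]$. Define

$$T(y)=(1-\delta)^{-3}\sup_{0<b\le\delta y}\frac{(N(y,b)-d)_+}{mb},\qquad d=\lceil\delta^{-2}\rceil+1 .$$

**Lemma 2** *Under (A),*

$$\sup_yE\Big(\frac{T(y)}{f(y)}-1\Big)_+^2\le C_0^2\delta^2,\qquad \int f(y)P\big(T(y)<f(y)\big)\,dy\le\frac Cm .$$

*Proof.* Let $F$ be the distribution function. For $b\le\delta y$ we have $F(y+b)-F(y)\le(1+\delta)bf(y)$. Let $U_{(j)}$ be the order statistics of the uniform variables $F(Y_i)-F(y)\pmod 1$. If $m\le d$ then $T=0$. Otherwise

$$\frac{T(y)}{f(y)}\le\frac{1+\delta}{(1-\delta)^3}\max_{d<j\le m}Z_j,\qquad Z_j=\frac{j-1}{mU_{(j)}} .$$

The $Z_j$ form a reverse martingale with mean $1$ and variance at most $1/(j-2)$. Doob's inequality gives $E\max_{j>d}(Z_j-1)^2\le4\delta^2$, which proves the first bound.

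For the second bound, consider the terms with $h_i(y)\ge\delta f(y)/k$. They sum to at least $(1-\delta)f(y)$. Choose among them the index $i$ with the largest $\nu_i$, and put $b=\delta\min(y,1/\nu_i)$. On $(y,y+b]$ each of these terms keeps at least the fraction $1-\delta$ of its value at $y$. Thus

$$\mu:=EN(y,b)\ge(1-\delta)^2mbf(y).$$

By the Chernoff bound,

$$P(T(y)<f(y))\le P\big(N(y,b)<(1-\delta)\mu+d\big)\le Ce^{-c\mu}.$$

Assumption (A) gives $\int_0^yh_i\le eyh_i(y)$ for $y\le1/\nu_i$, and $\int_y^\infty h_i\le2h_i(y)/\nu_i$ for $y\ge1/\nu_i$. Since $f(y)\le kh_i(y)/\delta$, the integral in the lemma is at most

$$C\sum_i\int h_i(y)\exp\Big\{-cm\min\Big(\int_0^yh_i,\int_y^\infty h_i\Big)\Big\}dy\le\frac Cm .\qquad∎$$

Truncation reduces the $\chi^2$ risk to the risk for a bounded loss. Put

$$L(f,g)=\int f\,\psi(g/f),\qquad \psi(r)=\begin{cases}(1-r)^2/2,&r\le1,\\ r-1-\log r,&r\ge1.\end{cases}$$

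The function $\psi$ is convex, and

$$\tfrac12(\sqrt r-1)^2\le\psi(r)\le\min\big(r-1-\log r,\ r+\tfrac12\big). \tag{2}$$

**Proposition 1** *Let all densities of a family $\mathscr G$ satisfy (A), and let the estimators $\bar f_n$ satisfy $\sup_{\mathscr G}EL(f,\bar f_n)\to0$. Then there are estimators $\hat f_n$ such that, for all large $n$ and all $f\in\mathscr G$,*

$$E\chi^2(f,\hat f_n)\le(2+C_1\delta)\,EL\big(f,\bar f_{n-2\lfloor\delta n\rfloor}\big)+C/n .$$

*Proof.* Put $m=\lfloor\delta n\rfloor$. Use disjoint subsamples of sizes $n-2m$, $m$ and $m$ for $\bar f$, for $T$ and for a reserve estimator $f^*$. Set

$$\check f=\min(\bar f,T),\qquad Z=\int\check f,\qquad \hat f_n=\frac{\check f}{Z}\,\mathbf 1\{Z\ge1-\delta\}+f^*\,\mathbf 1\{Z<1-\delta\}.$$

The last step is a truncated ratio in the sense of [18].

Let $\Delta=\int(\check f-f)^2/f$. With $r=\bar f/f$ and $s=T/f$,

$$(\min(r,s)-1)^2\le\mathbf 1\{s<1\}+(1-r)_+^2+\min\{(r-1)_+^2,(s-1)_+^2\}.$$

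Moreover,

$$(1-r)_+^2+\min\{(r-1)_+^2,C_0^2\delta^2\}\le2(1+C_0\delta)\psi(r).$$

Averaging first over $T$ and using Lemma 2, we obtain

$$E\Delta\le2(1+C_0\delta)EL(f,\bar f)+C/m .$$

We have $(1-Z)^2\le\Delta$, and $\chi^2(f,\check f/Z)=(\Delta-(1-Z)^2)/Z^2$ when $Z>0$. Markov's inequality and independence give

$$E\chi^2(f,\hat f_n)\le\big[(1-\delta)^{-2}+\delta^{-2}E\chi^2(f,f^*)\big]E\Delta .$$

With the reserve of Lemma 1, this yields estimators whose risk tends to zero uniformly on $\mathscr G$. Repeat the construction with these estimators as the reserve. The bracket is then $(1-\delta)^{-2}+o(1)$. ∎

We apply this scheme to distributions of the form

$$1-F(x)=\sum_{i=1}^kw_i\,(x/x_0)^{-\lambda_i},\quad x\ge x_0,\qquad\sum_iw_i=1,$$

where $x_0>0$, the exponents $\lambda_i>0$ and the real coefficients $w_i$ are all unknown. For $1\le K\le\infty$, let $\mathscr H_k(K)$ consist of all probability laws of this form with $\max\lambda_i\le K\min\lambda_i$. Let $\mathscr H_k^+(K)$ be the subfamily with all $w_i\ge0$.

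The Hall model is $\mathscr H_2(\infty)$. In the notation of [17] its exponents are $\gamma$ and $\gamma(\rho+2)$, so $\mathscr H_2(K)$ corresponds to the restriction $\rho\le K-2$.

The main results are the following two theorems.

**Theorem 1** *Fix $k\ge2$ and $K$. Let $\mathscr H=\mathscr H_k^+(K)$, or let $k=2$ and $\mathscr H=\mathscr H_2(K)$. Then $\mathcal R_n(\mathscr H)<\infty$ for all $n\ge k+3$, and as $n\to\infty$:*

*(a) if $1\le K<2$, then $\mathcal R_n(\mathscr H)\asymp 1/n$;*

*(b) if $2\le K<\infty$, then $\mathcal R_n(\mathscr H)\sim 2(k-1)\,n^{-1}\log\log\log n$;*

*(c) if $K=\infty$, then $\mathcal R_n(\mathscr H)\sim 2(k-1)\,n^{-1}\log\log n$.*

*A single sequence of estimators, depending on neither $k$ nor $K$, attains (b) and (c) for all these families.*

**Theorem 2** *Let $n\ge1$.*

*(i) Every estimator with values in $\bigcup_k\mathscr H_k(\infty)$ has infinite risk at the Pareto law $1-x^{-\gamma}$, $x\ge1$, for all sufficiently large $\gamma$.*

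*(ii) $\mathcal R_n(\mathscr H_3(K))=\infty$ for every $K>1$.*

## 3 Estimation of the density in the Hall model

Here we prove the upper bounds of Theorem 1. Write $\ell_n=1$, $\log\log\log n$ and $\log\log n$ in cases (a), (b) and (c) respectively.

The endpoint $x_0$ can be removed first. Given the sample minimum $X_{(1)}$, the other observations are i.i.d. with density $f_{(1)}=f/(1-F(X_{(1)}))$ on $(X_{(1)},\infty)$. This law belongs to the same family and has a known endpoint. For an estimator supported on that half-line,

$$1+\chi^2(f,\hat f)=\frac{1+\chi^2(f_{(1)},\hat f)}{1-F(X_{(1)})},\qquad E\,\frac1{1-F(X_{(1)})}=\frac n{n-1}.$$

A risk bound $B$ for $n-1$ observations with known endpoint therefore gives the bound $(nB+1)/(n-1)$ in general.

We may thus pass to $Y=\log(X/x_0)$. Let $\mathscr G$ be one of the following two families of densities on $(0,\infty)$, with the ratio of the exponents at most $K$:

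$$\mathscr G^+:\quad f=\sum_{i=1}^kw_i\lambda_ie^{-\lambda_iy},\quad w_i\ge0;$$

$$\mathscr G^-:\quad f=a(e^{-\lambda_1y}-\beta e^{-\lambda_2y}),\quad\lambda_1\le\lambda_2,\quad0\le\beta\le1\quad(k=2).$$

Repeated exponents are allowed. The family $\mathscr H_2(K)$ corresponds to $\mathscr G^+\cup\mathscr G^-$. Both families satisfy (A), the second with a single term and $\nu=\lambda_1$. Lemma 1 now gives the finiteness assertion of Theorem 1.

By Proposition 1, it remains to estimate $f$ under the loss $L$. We aggregate a finite set of positive densities with prior weights $\pi=\pi_1$ by the rule

$$f_t=\sum_g\pi_t(g)g,\qquad\pi_{t+1}(g)=\pi_t(g)\Big(\delta+(1-\delta)\frac{g(Y_t)}{f_t(Y_t)}\Big),\qquad\bar f=\frac1n\sum_{t=1}^nf_t .$$

This is the Soft-Bayes update of [16], averaged over time as in [19].

**Lemma 3** *For every positive density $f$ and every $g$ with $\pi(g)>0$,*

$$EL(f,\bar f)\le\frac{\log(1/\pi(g))}{(1-\delta)n}+CH^2(f,g).$$

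*Proof.* For $r,s>0$,

$$\log\big(\delta+(1-\delta)s/r\big)+(1-\delta)(r-s)\ge(1-\delta)\psi(r)-C(\sqrt s-1)^2. \tag{3}$$

For $s\ge1/4$ this follows from concavity of the logarithm, from (2), and from $s-1-\log s\le C(\sqrt s-1)^2$. For $s<1/4$ the left side is at least $\log\delta+(1-\delta)r-1/4$, and (2) applies again.

The weights $\pi_t$ sum to one, so

$$\sum_{t=1}^n\log\big(\delta+(1-\delta)g(Y_t)/f_t(Y_t)\big)\le\log(1/\pi(g)).$$

Take expectations and apply (3) with $r=f_t/f$ and $s=g/f$, noting that $\int f(r-s)=0$. Convexity of $\psi$ completes the proof. ∎

The densities to be aggregated are chosen from a pilot sample. Call the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, cells. For a union of cells $A$, let $\mathscr G(A)$ consist of the members of $\mathscr G$ that have a representation with all $1/\lambda_i\in A$.

**Lemma 4** *Let $A$ be the union of the $M$ cells occupied by a sample of size $m\ge2$ from $f\in\mathscr G$. Then*

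$$EM\le C\log m,\qquad E\inf_{g\in\mathscr G(A)}H^2(f,g)\le C/m .$$

*Proof.* By (1), the $j$-th cell has probability $p_j\le C\sum_i\min(2^j\nu_i,2^{-j}/\nu_i)$. Hence $EM\le\sum_j\min(1,mp_j)\le C\log m$.

For $f\in\mathscr G^+$, the cell containing $1/\lambda_i$ has probability at least $cw_i$. Delete the terms whose cells are empty and renormalize. If no term remains, take any member of $\mathscr G(A)$. The expected $L_1$ error is at most $2\sum_iw_ie^{-cmw_i}\le C/m$.

For $f\in\mathscr G^-$ put $q=\lambda_1/\lambda_2$. The cell containing $1/\lambda_1$ has probability at least $c$, by (1). The cell containing $1/\lambda_2$ has probability at least $cq$. This follows from (1) if $q\ge1/2$, and from $f\ge\lambda_1(e^{-\lambda_1y}-e^{-\lambda_2y})$ otherwise. The identity

$$\lambda_1e^{-\lambda_1y}=(1-\beta q)f+\beta q\,\lambda_2e^{-\lambda_2y}$$

shows that deleting the second term costs at most $2q$ in $L_1$. The expected error is at most $2e^{-cm}+2qe^{-cmq}\le C/m$. ∎

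The next lemma shows that one exponent need not be searched for. This is why the constant contains $k-1$.

**Lemma 5** *Let $g,g'\in\mathscr G$ have exponents $\lambda_i$ and $\nu_i$, and let $H(g,g')\le R$ with $R$ sufficiently small.*

*(i) In $\mathscr G^+$, if $\lambda_1$ carries the largest weight in $g$, then $\min_i|\nu_i/\lambda_1-1|\le CR^{1/(2k)}$.*

*(ii) In $\mathscr G^-$, we have $3/4\le\lambda_1/\nu_1\le4/3$.*

*Proof.* (i) This is the usual moment argument. Rescale so that $\lambda_1=1$, and put $z(\mu)=1/(1+\mu)$. Under the exponential law with rate $\mu$, the bounded function $e^{-y}y^j/j!$ has mean $z^j-z^{j+1}$. Therefore $\prod_i(z(\mu)-z(\nu_i))^2$ is the mean of a function bounded by $C$ that does not depend on $\mu$. Its mean is zero under $g'$ and at least $k^{-1}\prod_i(1/2-z(\nu_i))^2$ under $g$. The two means differ by at most $CR$.

(ii) Suppose $\lambda_1<3\nu_1/4$. For $t\ge1$, (1) shows that $(t/\lambda_1,\infty)$ has probability at least $e^{-t}$ under $g$, and at most $e(1+4t/3)e^{-4t/3}$ under $g'$. A large fixed $t$ gives $H(g,g')\ge c$. The other inequality follows by symmetry. ∎

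The key estimate is a local entropy bound, in the sense of Le Cam [12], that is uniform over the model.

**Lemma 6** *Let $n\ge16$, $R\ge n^{-1/2}$ and $f_0\in\mathscr G$, and let $A$ be a union of $M\le n$ cells. The set*

$$\mathscr B=\{g\in\mathscr G(A):H(g,f_0)\le R\}$$

*contains an $n^{-1/2}$-net for $H$ with at most $CQ^{k-1}(nR^2)^C$ elements. Here $Q=1$, $\log\log n$ and $M+\log\log n$ in cases (a), (b) and (c) respectively.*

*Proof.* Let $\nu_1,\dots,\nu_k$ be the exponents of $f_0$, and let $D=d/dy$.

*Step 1: a general count.* Suppose that we have a partition of $(0,\infty)$ into at most $2k$ intervals, a norm $\|\cdot\|$, a positive 1-Lipschitz function $\sigma$, and finite unions of intervals $S_1,\dots,S_k$, with two properties.

- Every $g\in\mathscr B$ satisfies $\|g-f_0\|\le6$, and its exponents can be ordered so that $\lambda_i\in S_i$.
- For $\lambda\in\bigcup S_i$ there is a linear operator $V_\lambda$ of norm at most $C/\sigma(\lambda)$ such that $(D+\lambda)V_\lambda p=p$ on each interval of the partition.

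Let $[S]$ denote the number of intervals forming $S$ plus $\int_Sd\lambda/\sigma(\lambda)$. We claim that, for $0<\epsilon\le1$, the set $\mathscr B$ splits into at most

$$(C/\epsilon)^{4k^2+k}\prod_i[S_i] \tag{4}$$

parts of diameter at most $C\epsilon$ in this norm.

Cut $S_i$ into at most $2[S_i]/\epsilon$ intervals, on each of which $\int d\lambda/\sigma\le\epsilon/2$, and mark a point in each. By the Lipschitz property, every $\lambda_i\in S_i$ has a marked point $\lambda_i'$ with $|\lambda_i-\lambda_i'|\le\epsilon\sigma(\lambda_i')$.

The function $p=g-f_0$ is annihilated by $\prod(D+\nu_i)\prod(D+\lambda_i)$. We change one exponent at a time, by a device similar to that in von Golitschek's proof of the Müntz theorem [7]. The function $q=p+(\lambda_1-\lambda_1')V_{\lambda_1'}p$ satisfies

$$(D+\lambda_1')q=(D+\lambda_1)p,\qquad\|q-p\|\le C\epsilon\|p\|.$$

After $k$ such changes we reach a function within $C\epsilon$ of $p$ that is annihilated by $\prod(D+\nu_i)\prod(D+\lambda_i')$ on each interval of the partition. Such functions of finite norm form a space of dimension at most $4k^2$. A ball of radius $C$ in this space is covered by $(C/\epsilon)^{4k^2}$ balls of radius $\epsilon$. This proves (4).

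On an interval $(s,t)$ we use one of the operators

$$V^+_\lambda p(y)=\int_s^ye^{-\lambda(y-z)}p(z)\,dz,\qquad V^-_\lambda p(y)=-\int_y^te^{\lambda(z-y)}p(z)\,dz .$$

The first has norm at most $1/\lambda$ in $L_1$.

*Step 2: large balls.* Take the trivial partition, the $L_1$ norm, $V_\lambda=V_\lambda^+$, $\sigma(\lambda)=\lambda$, $S_i=\{\lambda:1/\lambda\in A\}$ and $\epsilon=c/n$. Then (4) gives a net with at most $Cn^C$ elements. This suffices if $n$ is bounded, or if $R>n^{-1/4}$, since then $n\le(nR^2)^2$. From now on $n$ is large and $R\le n^{-1/4}$.

*Step 3: the norm.* Write $|p|_0^2=\int p^2/f_0$, and define

$$\|p\|=\inf\big\{R^{-1}|p_1|_0+R^{-2}\|p_2\|_1:\ p=p_1+p_2\big\}.$$

Restriction to an interval does not increase this norm, so operators may be estimated on each interval separately.

Let $g\in\mathscr B$. Where $g\le4f_0$ we have $(g-f_0)^2/f_0\le9(\sqrt g-\sqrt{f_0})^2$. Elsewhere $g-f_0\le3(\sqrt g-\sqrt{f_0})^2$. Hence $\|g-f_0\|\le6$.

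Conversely, let $g,g'\in\mathscr B$ and $g-g'=p_1+p_2$, with $|p_1|_0\le\eta R$, $\|p_2\|_1\le\eta R^2$ and $\eta\le1$. The set $\{g<f_0/4\}$ has $f_0$-mass at most $4R^2$, so the integral of $|g-g'|$ over it is at most $3\eta R^2$. Outside this set,

$$(\sqrt g-\sqrt{g'})^2\le\min\{|g-g'|,\,4(g-g')^2/f_0\}\le2|p_2|+16p_1^2/f_0 .$$

Thus $H^2(g,g')\le21\eta R^2$. We may therefore use (4) with $\epsilon=c/(nR^2)$. It remains to choose the operators and the sets so that $\prod[S_i]\le CQ^{k-1}$.

Suppose that on an interval $I$

$$f_0(z)\le Ce^{\nu(y-z)}f_0(y)\quad\text{for }z\le y. \tag{5}$$

Young's inequality then gives, on $I$,

$$|V_\lambda^+p|_0\le C|p|_0\int_0^{|I|}e^{-(\lambda-\nu/2)v}\,dv. \tag{6}$$

*Step 4: the family $\mathscr G^-$, and $\mathscr G^+$ with $K<2$.* In $\mathscr G^-$, condition (5) holds on $(0,\infty)$ with $\nu=\nu_1$. By Lemma 5(ii), the members of $\mathscr B$ have $\lambda_1\in[3\nu/4,4\nu/3]$. Also $\lambda_1\le\lambda_2\le K\lambda_1$ and $1/\lambda_2\in A$.

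In $\mathscr G^+$ with $K<2$, let $\nu$ be the exponent of largest weight in $f_0$. Each term with a larger exponent is at most $2k$ times the term with exponent $\nu$. So (5) again holds on $(0,\infty)$. Lemma 5(i), applied with $f_0$ as the first density, puts all exponents of the members of $\mathscr B$ in $[(1-o(1))\nu/K,3\nu]$.

In both cases $\lambda-\nu/2\ge c\lambda$ on these ranges. By (6) we may take $V_\lambda=V_\lambda^+$ on $(0,\infty)$ and $\sigma(\lambda)=\lambda$. Then $\prod[S_i]\le C$ if $K<\infty$, and $[S_1][S_2]\le CM$ in $\mathscr G^-$ with $K=\infty$.

*Step 5: the family $\mathscr G^+$ with $K\ge2$.* Divide $(0,\infty)$ into at most $k$ intervals, on each of which one term $h(y)=w\nu e^{-\nu y}$ of $f_0$ is the largest. There $h\le f_0\le kh$. Divide each interval into the part $I'$ where $h\ge\nu R^2$ and the remainder $I''$.

The $f_0$-mass of $I''$ is at most $kR^2$. On $I''$ the norm is therefore equivalent to $R^{-2}\|\cdot\|_1$, and $V_\lambda^+$ has norm at most $C/\lambda$.

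The length of $I'$ is at most $\nu^{-1}\log n$. Put

$$\Theta=\min\big(|\lambda-\nu/2|^{-1},\ \nu^{-1}\log n\big).$$

If $\lambda\ge\nu/2$, then $V_\lambda^+$ has norm at most $C(\Theta+1/\lambda)$ on $I'$, by (6). If $\lambda<\nu/2$, we use $V_\lambda^-$, for which

$$\frac{|V^-_\lambda p(y)|}{\sqrt{f_0(y)}}\le C\int_{z\in I',\,z>y}e^{-(\nu/2-\lambda)(z-y)}\frac{|p(z)|}{\sqrt{f_0(z)}}\,dz .$$

Young's inequality and the bound $f_0\ge\nu R^2$ give both

$$|V_\lambda^-p|_0\le C\Theta|p|_0\qquad\text{and}\qquad|V_\lambda^-p|_0\le C\sqrt{\Theta/\nu}\;R^{-1}\|p\|_1 .$$

Here $\Theta\ge1/\nu$, so $V_\lambda^-$ has norm at most $C\Theta$. Altogether we may take

$$\sigma(\lambda)=\min\Big\{\lambda,\ \min_i\Big(\big|\lambda-\frac{\nu_i}2\big|+\frac{\nu_i}{\log n}\Big)\Big\}\ge\frac\lambda{\log n}.$$

Order the exponents of $g$ so that $\lambda_1$ has the largest weight. By Lemma 5(i), $S_1$ can be a union of $k$ intervals of relative length at most $Cn^{-1/(8k)}$. Hence $[S_1]\le C$.

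Outside $\bigcup_i[\nu_i/4,\nu_i]$ we have $\sigma(\lambda)\ge\lambda/2$. The integral of $1/\sigma$ over this union is at most $C\log\log n$. For $i\ge2$ take $S_i=[\nu_1/(2K^2),2K^2\nu_1]$ if $K<\infty$, and $S_i=\{\lambda:1/\lambda\in A\}$ if $K=\infty$. In both cases $[S_i]\le CQ$. ∎

*Proof of the upper bounds in Theorem 1.* Fix a countable $H$-dense subset $\mathscr G_0$ of $\mathscr G$. From a pilot sample of size $m\ge16$, compute the set $A$ and some estimator $f_0$ with values in $\mathscr G_0$.

Put $R_j=2^jm^{-1/2}$, for $j=0,1,\dots$ up to the first $j$ with $R_j\ge\sqrt2$. Let $\mathscr N_j$ be the net of Lemma 6 for the radius $R_j$, with $m$ in place of $n$. Choose a prior $\pi$ that gives each member of $\mathscr N_j$ weight at least $2^{-j-1}/|\mathscr N_j|$. These choices are measurable, because $(f_0,A)$ takes countably many values.

By Lemma 4 there is a pilot-dependent $g\in\mathscr G(A)$ with $EH^2(f,g)\le C/m$. Let $j$ be the least index with $H(g,f_0)\le R_j$, so that $4^j\le1+4mH^2(g,f_0)$. Some $g'\in\mathscr N_j$ lies within $m^{-1/2}$ of $g$, and

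$$\log(1/\pi(g'))\le(k-1)\log Q+C(1+j).$$

Lemma 4 and Jensen's inequality give $E\log Q\le\ell_m+C$. Apply Lemma 3 to the other $n-m$ observations, conditionally on the pilot sample. Using Jensen's inequality again for $Ej$, we obtain

$$EL(f,\bar f_n)\le\frac{(k-1)\ell_m+C\log\big(2+mEH^2(f,f_0)\big)}{(1-\delta)(n-m)}+\frac Cm . \tag{7}$$

This inequality also supplies a good pilot estimator. Let $b_n$ be $n$ times the minimax $H^2$ risk on $\mathscr G$, over estimators with values in $\mathscr G_0$. Clearly $b_n\le2n$. Use (7) with $m=\lfloor n/2\rfloor$ and $\delta=1/4$, and replace $\bar f_n$ by a member of $\mathscr G_0$ that is nearest to it up to $n^{-1/2}$. The new error is at most $2H(f,\bar f_n)+n^{-1/2}$, and $H^2\le2L$ by (2). For $n\ge32$ this gives

$$b_n\le C(1+\ell_n)+C\log(2+b_{\lfloor n/2\rfloor})\le C'(1+\ell_n)+\tfrac12b_{\lfloor n/2\rfloor}.$$

By induction, $b_n\le C(1+\ell_n)$.

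Insert such a pilot estimator in (7), now with arbitrary $\delta$ and $m=\lfloor\delta n\rfloor$. For large $n$,

$$\sup_{f\in\mathscr G}EL(f,\bar f_n)\le\frac{(k-1)\ell_n}{(1-\delta)^2n}+\frac{C\log(2+\ell_n)}n . \tag{8}$$

Given finitely many families $\mathscr G$, we can average their priors. One estimator then satisfies (8) for each family, with a constant $C$ that depends on the list. In particular this covers $\mathscr G^+\cup\mathscr G^-$.

Proposition 1 and (8) give the upper bound in (a). Since $\delta$ is arbitrary, they also give

$$\limsup_n n\mathcal R_n(\mathscr H)/\ell_n\le2(k-1)$$

in (b) and (c).

For the adaptive statement it suffices to consider $K\in\{2,3,\dots,\infty\}$. Enumerate the corresponding families. For every $J$ we have an estimator whose maximal risk is at most $(2(k-1)+1/J)\ell_n/n$ on each of the first $J$ families, for $n\ge n_J$. Take $n_J$ increasing and use this estimator for $n_J\le n<n_{J+1}$. ∎

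## 4 Lower bounds

Throughout this section $x_0=1$ and $Y=\log X$.

*Proof of the lower bounds in Theorem 1.* For (a), take the exponential laws with rates $1$ and $1+n^{-1/2}$. Their $L_1$ distance is at least $cn^{-1/2}$, and the Kullback–Leibler divergence between the laws of the samples is at most $1/2$. Since $\chi^2(f,g)\ge\|f-g\|_1^2$, the two point method gives $\mathcal R_n\ge c/n$.

For (b) and (c) we hide $k-1$ weak components among many nearly orthogonal candidates. The factor $2$ arises as it does for sparse normal means [4].

Fix $\eta\in(0,1/2)$ and a large $\tau\ge9$. Define $\lambda_1,\dots,\lambda_J$ by

$$2\lambda_j-1=\tau^{-j},\qquad J=\Big\lfloor\frac{\log\log n}{2\log\tau}\Big\rfloor\qquad\text{in case (b)},$$

$$2\lambda_j-1=\tau^{j},\qquad J=\Big\lfloor\frac{\log n}{2\log\tau}\Big\rfloor\qquad\text{in case (c)}.$$

In both cases $\log J\sim\ell_n$. Put $f_0=e^{-y}$ and $\phi_j=\lambda_je^{(1-\lambda_j)y}-1$. In $L_2(f_0)$,

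$$\langle\phi_i,\phi_j\rangle=\frac{(\lambda_i-1)(\lambda_j-1)}{\lambda_i+\lambda_j-1},\qquad\|\phi_j\|=\frac{\tau^{j/2}-\tau^{-j/2}}2\ge1 .$$

The functions $v_j=\phi_j/\|\phi_j\|$ therefore satisfy $v_j\ge-1$ and $0\le\langle v_i,v_j\rangle\le2\tau^{-|i-j|/2}$.

Let $I=(0,\frac12\log n)$. In both cases $|v_j|\le n^{1/4}$ on $I$, and

$$\int_{I^c}v_j^2f_0\le Ce^{-\sqrt{\log n}/2}.$$

In case (b) the last bound follows from $2\lambda_j-1\ge(\log n)^{-1/2}$. In case (c) it follows from $|v_j(y)|\le1$ for $y\ge1$. Hence, for large $\tau$ and $n$, the Gram matrix of the $v_j$ in $L_2(I,f_0)$ has smallest eigenvalue at least $1-\eta$.

Choose $k-1$ disjoint blocks of indices, each of size $J'=\lfloor J/(k-1)\rfloor$. Let the $\theta_i$ be independent, with $\theta_i$ uniform on the $i$-th block. Put

$$f_\theta=f_0\Big(1+a\sum_{i=1}^{k-1}v_{\theta_i}\Big),\qquad a^2=\frac{2(1-2\eta)\log J'}n .$$

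For large $n$ this is a mixture of $k$ exponential densities with positive weights. In case (b) all its exponents lie in $(1/2,1]$. So $f_\theta$ belongs to the model in both cases. Also $f_\theta\le(1+\eta)f_0$ on $I$.

Given an estimator $\hat f$, let $\sum\hat c_jv_j$ be the projection of $\hat f/f_0-1$ on the span of the $v_j$ in $L_2(I,f_0)$. If this function is not square integrable, the loss is infinite and we put $\hat c=0$. Then

$$\chi^2(f_\theta,\hat f)\ge\frac{1-\eta}{1+\eta}\sum_j\big(\hat c_j-a\mathbf 1\{j\in\{\theta_1,\dots,\theta_{k-1}\}\}\big)^2. \tag{9}$$

Let $\Lambda_i$ be the set of indices in the $i$-th block with $\hat c_j>\eta a$. This block contributes at least $(1-\eta)^2a^2$ to the sum, except on the event

$$\Omega_i=\{\theta_i\in\Lambda_i,\ |\Lambda_i|\le1+\eta^{-2}\}.$$

To bound its probability, let $g=f_\theta-af_0v_{\theta_i}$. This density does not depend on $\theta_i$, and $g\ge(1-ka)f_0$. For large $n$ the function $x=f_\theta/g-1$ satisfies

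$$x\ge-2a,\qquad\int xg=0,\qquad\int x^2g\le a^2/(1-ka).$$

We use the elementary inequalities

$$(1+x)\log(1+x)\le x+\frac{x^2}{2(1-2a)},\qquad(1+x)\log^2(1+x)\le x^2 .$$

They show that, under $f_\theta$, the log-likelihood ratio of the sample against $g$ has mean at most $(1-2\eta+o(1))\log J'$ and variance $O(\log J')$. By Chebyshev's inequality, uniformly in $\theta$,

$$P_{f_\theta}(\Omega_i)\le o(1)+(J')^{1-\eta}P_g(\Omega_i).$$

The average of $P_g(\Omega_i)$ over $\theta_i$ is at most $(1+\eta^{-2})/J'$. So the averaged probability of $\Omega_i$ tends to zero, and (9) gives

$$\liminf_n\frac{n\mathcal R_n(\mathscr H)}{\ell_n}\ge2(k-1)\frac{(1-\eta)^3(1-2\eta)}{1+\eta}.$$

Letting $\eta\to0$ completes the proof of Theorem 1. ∎

In case (c) all the laws just used have tail index $1$. Thus knowing the tail index does not reduce the asymptotic risk in that case. In case (b) the difficulty comes from rare components whose exponents are close to half the main exponent.

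*Proof of Theorem 2.* (i) On the original scale, the estimated density is asymptotic to a positive multiple of $x^{-\hat\gamma-1}$, where $\hat\gamma<\infty$ is its tail index. Its divergence from the Pareto law with index $\gamma$ is infinite when $2\hat\gamma\le\gamma$. Choose $t$ such that $\{\hat\gamma\le t\}$ has positive Lebesgue measure in $(1,\infty)^n$. This event has positive probability under every Pareto law on $(1,\infty)$. Hence the risk is infinite for all $\gamma\ge2t$.

(ii) The obstacle is a zero of the density at an unknown point. A similar remark on mixtures of uniform laws appears in [3]. Choose $\eta>0$ with $1+2\eta\le K$. The densities

$$f_s(y)=a_s\,e^{-y}\big(e^{-\eta y}-e^{-\eta s}\big)^2,\qquad s>0,$$

where $a_s$ is a normalizing constant, correspond to members of $\mathscr H_3(K)$. Fix the sample. If $s$ is a Lebesgue point of $\hat f$ with $\hat f(s)>0$, the Cauchy–Schwarz inequality gives

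$$\int\frac{\hat f^2}{f_s}\ge\Big(\int_{s-b}^{s+b}\hat f\Big)^2\Big/\int_{s-b}^{s+b}f_s\longrightarrow\infty\qquad(b\to0),$$

because the numerator is of order $b^2$ and the denominator of order $b^3$. If $\hat f$ puts mass outside $(0,\infty)$, the divergence is infinite for every $s$.

Thus, for every sample, $\chi^2(f_s,\hat f)=\infty$ on a set of $s$ of positive measure. By Fubini's theorem there is an $s$ for which this happens on a set of samples of positive Lebesgue measure. Since $f_s>0$ almost everywhere, that set has positive probability under $f_s$. ∎
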